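\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{On localisation of model errors\\ in discrete time optimal filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exponentially recurrent and locally mixing signals, we find the exact order of the worst time-uniform error of a filter whose model error is small on a ball and bounded elsewhere. We then drop the global bound for a stationary scalar system with Gaussian noises and a bounded inward drift. Exact coefficients on a large ball guarantee a small error if and only if the observation function, assumed locally bounded, is square integrable with respect to the invariant law. If it is not, a change of this function outside any given ball can make the error asymptotically maximal.
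\end{abstract}

\section{Introduction}

A filter computed from an approximate model commits a new error at each step, and the robustness problem asks whether these errors pile up. For uniformly mixing signals they do not. The tool is the Birkhoff metric, used in filtering by Atar and Zeitouni \cite{AZ} and applied to model errors by Le Gland and Oudjane \cite{LGO}; see \cite{CvH} for finite chains in continuous time. Kleptsyna and Veretennikov \cite{KV16}, building on \cite{KV08}, treated signals which are only locally mixing and exponentially recurrent. Their bound is $Cq$, where $q$ is a Birkhoff type distance between the two models over the whole space, and it requires the observations to have a uniformly small influence. Since the signal is seldom far from the origin, one expects that the model has to be accurate only on a large ball. They conjectured bounds of this kind \cite[Remark 4]{KV16}. They also suggested that localisation might cover Gaussian observations, which their assumptions exclude \cite[Remark 3]{KV16}.

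We determine how far such a localisation can go. Let both models be locally mixing, with Lyapunov function $e^{c|x|}$, and let their distance be at most $q_R$ on the ball of radius $R$ and at most $q$ overall. Theorem \ref{T1} gives matching upper and lower bounds: the worst time-uniform error has the order
\[
\min\big\{1,\; q_R+\big(q+R\min(q,1)\big)e^{-cR}\big\}.
\]
The influence of the observations need not be small. For large balls this proves the second of the two bounds conjectured in \cite{KV16}, with a remainder which tends to zero and cannot be improved.

With Gaussian noises, any change of the coefficients gives $q=\infty$, and here localisation can fail completely. Theorem \ref{T2} concerns a stationary scalar signal with Gaussian increments and a bounded inward drift, observed through a locally bounded function $h$ in noise with density proportional to $e^{-|y|^\beta}$, $\beta\ge1$. Localisation is valid if and only if $|h|^\beta$ is integrable with respect to the invariant law. Otherwise we construct a filter with the exact initial law, the exact dynamics, the exact noises and the exact $h$ on an arbitrarily large ball, whose mass escapes to infinity. For exponential $h$ and a drift of constant modulus we also find the exact exponential rate of the worst error below this threshold. It is slower than the rate of the probability that the signal lies outside the ball.

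The closest other results known to us are upper bounds under different hypotheses. The truncations in \cite{OR,CLM} use sets which move with the observations, rather than a fixed ball. Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite{GACM} allow wrong dynamics with a correct observation model, and their time-uniform bound assumes a contraction of the whole filtering step. Del Moral and Gerber \cite{DG} discount the errors made where the likelihood is small. They need likelihoods which confine the filter, and a condition on the observed sequence which, for data generated by the model, they obtain only on finite horizons. We know of no earlier lower bound or necessary condition for localisation. Our upper bounds use conditionally independent copies of the signal as in \cite{KV08}, the splitting of \cite{AN,Nu}, and an exchange of paths in the spirit of \cite{vdB}.

Section 2 contains the setting, the theorems and four lemmata. The lemmata are proved in Section 3, and the theorems in Sections 4 and 5.

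\section{Setting and Main Results}

The signal $(X_n)_{n\ge0}$ is a Markov chain in $\bbR^d$ with initial law $\mu_0$ and kernel $Q$. Given the signal, the observations $Y_n\in\bbR^\ell$, $n\ge1$, are independent with densities $\Psi(X_n,\cdot)$. The wrong model has the same initial law, a kernel $P$ and densities $\Xi$. We write $\PP,\E$ for the true model and $\PP',\E'$ for the wrong one; a subscript indicates the initial condition.

The optimal filter $\mu_n$ is the $x_n$-marginal of the probability measure proportional to
\[
\mu_0(dx_0)\prod_{j=1}^n Q(x_{j-1},dx_j)\Psi(x_j,Y_j).
\]
The wrong filter $\mu_n'$ is computed from the same observations, with $P,\Xi$ in place of $Q,\Psi$. We study
\[
\Delta=\sup_n\E\|\mu_n'-\mu_n\|_{TV},
\]
where mutually singular laws are at distance $2$. Put $B_R=\{|x|\le R\}$, $W(x)=e^{c|x|}$ and $\hat q=q\wedge1$. Throughout, $P(x,dx')=u(x,x')Q(x,dx')$ with a positive Borel function $u$, and $v=\Xi/\Psi$. Constants $C$ may change from line to line.

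\subsection{Main results}

\subsubsection*{Assumptions}

The labels (A1)--(A4) follow \cite{KV16}.

\begin{enumerate}
\item[(A1)] \emph{Global error.} The oscillation (supremum minus infimum) of $\ln u(x,x')+\ln v(z,y)$ over all $x,x',z,y$ is at most $q<\infty$.

\item[(A1$'$)] \emph{Local error.} Its oscillation over $x,x',z\in B_R$ and $y\in F$ is at most $q_R$. Here $F\subset\bbR^\ell$ is a Borel set such that, with $c,K$ from (A4),
\begin{equation}\label{tail}
\int_{F^c}\Psi(z,y)\,dy\ \vee\int_{F^c}\Xi(z,y)\,dy\le Ke^{-cR}W(z)\quad\text{for all }z.
\end{equation}

\item[(A2)] \emph{Local mixing.} For every $R'>0$ there is $C_{R'}<\infty$ such that $Q(x,\cdot)\le C_{R'}Q(z,\cdot)$ and $P(x,\cdot)\le C_{R'}P(z,\cdot)$ on $B_{R'}$, for all $x,z\in B_{R'}$.

\item[(A3)] \emph{Positivity.} $\Psi>0$ and $\Xi>0$.

\item[(A4)] \emph{Exponential recurrence.} For some $c>0$, $\rho\in(0,1)$ and $K\ge1$,
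\[
QW\vee PW\le\rho W+K,\qquad \int W\,d\mu_0\le K.
\]
\end{enumerate}

The set $F=\bbR^\ell$ always satisfies \eqref{tail}. So does $F=\{|y|\le R\}$ if the conditional mean of $e^{c|Y_n|}$ is at most $KW(X_n)$ in both models. By Harris' theorem \cite{HM}, the drift condition (A4) and the minorisation on large balls given by (A2) imply that $Q$ has a unique invariant law $\Pi$, and $\int W\,d\Pi\le K/(1-\rho)$.

In \cite{KV16} there is a further assumption (A5): the ratios $\Psi(x,y)/\Psi(x',y)$ and $\Xi(x,y)/\Xi(x',y)$ are at most $1+\delta$, with $(1+\delta)\rho<1$. We do not impose it.

\begin{Theorem}\label{T1}
For $R\ge1$ and $0\le q_R\le q<\infty$ put
\[
\omega=\min\big\{1,\;q_R+(q+\hat qR)e^{-cR}\big\}.
\]
\begin{enumerate}
\item[(a)] Under (A1), (A1$'$) and (A2)--(A4) we have $\Delta\le C\omega$, where $C$ depends only on the constants in (A2) and (A4).
\item[(b)] For any $c>0$ and $\rho\in(0,1)$ one can fix $K$, the constants in (A2), and $c_0>0$ with the following property. For all $R,q_R,q$ as above, there is a pair of models satisfying the assumptions of (a), with $d=\ell=1$ and $F=\bbR$, for which $\Delta\ge c_0\omega$. If $q\le R$, the pair also satisfies (A5).
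\end{enumerate}
\end{Theorem}

\begin{Remark}
The bound (18) conjectured in \cite[Remark 4]{KV16} reads, for a ball,
\[
\Delta\le Cq_R+q\ln\sup_{x\in B_R}\E_xe^{\alpha\hat\tau},
\]
where $\hat\tau$ is the hitting time of a fixed ball and $\alpha>0$. For large $R$ the logarithm is at least $\alpha$. Thus Theorem \ref{T1}(a) implies this bound for all large $R$, provided that the range of $y$ satisfies \eqref{tail}. That remark also leaves open whether a global assumption is needed. By Theorem \ref{T1}, the worst error in our class tends to zero as $R\to\infty$ exactly when $q_R\to0$ and $q=o(e^{cR})$.
\end{Remark}

Now consider the scalar system
\begin{equation}\label{sys}
X_{n+1}=X_n+b(X_n)+\xi_{n+1},\qquad Y_n=h(X_n)+V_n.
\end{equation}
The noises are independent, $\xi_n\sim N(0,1)$, and $V_n$ has density proportional to $\psi(y)=e^{-|y|^\beta}$, $\beta\ge1$. The case $\beta=2$ is Gaussian, and $\beta=1$ is the noise in Example 3 of \cite{KV16}. The functions $b,h$ are Borel, $h$ is locally bounded, and for some $\bar b,r,r_1>0$,
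\begin{equation}\label{drift}
|b|\le\bar b,\qquad b(x)\sign x\le-r\quad\text{for }|x|\ge r_1.
\end{equation}
We take $\mu_0=\Pi$. Then (A2) and (A3) hold, and (A4) holds for every $c\in(0,2r)$ with $\rho=e^{c^2/2-cr}$.

The wrong model is \eqref{sys} with the same noises and Borel coefficients $\tilde b,\tilde h$, where $\tilde b$ also satisfies \eqref{drift}. Let $\mathcal E(R)$ be the supremum of $\Delta$ over all such models with $\tilde b=b$ and $\tilde h=h$ on $[-R,R]$.

\begin{Theorem}\label{T2}
Consider the stationary scalar system \eqref{sys}--\eqref{drift}.
\begin{enumerate}
\item[(a)] If $\int|h|^\beta d\Pi=\infty$, then $\mathcal E(R)=2$ for every $R$. More precisely, there is a function $\tilde h$, equal to $h$ on $[-R,R]$, such that with $\tilde b=b$,
\[
\lim_{n\to\infty}\E\|\mu_n'-\mu_n\|_{TV}=2.
\]
This function is $O(|x|^{1/\beta})$ at infinity, and it is continuous if $h$ is.
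\item[(b)] If $\int|h|^\beta d\Pi<\infty$, then $\mathcal E(R)\to0$. For every $c\in(0,2r)$ there is $C$ such that
\[
\mathcal E(R)\le C\Big(e^{-cR}+\int_{|x|>R}|h|^\beta d\Pi\Big),\qquad R\ge1.
\]
\end{enumerate}
\end{Theorem}

The integral in (b) cannot be omitted.

\begin{Corollary}\label{C1}
Let $b(x)=-r\sign x$ and $h(x)=e^{\theta x}$, $\theta>0$. Then $\Pi(|x|>R)=e^{-2rR+o(R)}$, whereas
\[
\mathcal E(R)=e^{-(2r-\beta\theta)R+o(R)}\ \text{ if }\beta\theta<2r,\qquad
\mathcal E(R)\equiv2\ \text{ if }\beta\theta\ge2r.
\]
\end{Corollary}

\begin{Remark}
In our example the wrong filter can explain a large observation $y$ only by placing the signal at a distance of order $|y|^\beta$. It does so, because the gain in log-likelihood exceeds the cost of the journey. The return takes a time of order $|y|^\beta$ as well. If these times have infinite mean, the filter is almost always on its way back from some earlier observation.
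\end{Remark}

\subsection{Auxiliary results}

The first two lemmata give both upper bounds.

\begin{Lemma}\label{L1}
Under (A4) there are a centred ball $B\supset\{W\le2(K+1)/(1-\rho)\}$ and $\gamma>0$, depending only on $c,\rho,K$, such that every Markov chain which makes each of its steps by $Q$ or by $P$ satisfies
\begin{gather*}
\E W(X_j)\le\E W(X_0)+K/(1-\rho),\\
\PP\big(\#\{0\le j<m:X_j\notin B\}\ge m/40\big)\le2e^{-\gamma m}\,\E W(X_0).
\end{gather*}
\end{Lemma}

\begin{Lemma}\label{L2}
Assume (A2)--(A4). There are $R_0\ge1$, $\varepsilon_0>0$ and $C$, depending only on the constants in these assumptions, with the following property. Let $R\ge R_0$, $0\le\varepsilon\le\varepsilon_0$ and $0\le q\le\infty$. Let $F$ satisfy \eqref{tail}, and put $\Gamma=B_R\times B_R\times F$. Let $\phi(x,x',y)$ be a finite Borel function with $0\le\phi\le q$, which vanishes on $\Gamma$ and equals $\phi(0,x',y)$ for $x\in B_R$. Write $\phi_j=\phi(X_{j-1},X_j,Y_j)$. Suppose that
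\begin{enumerate}
\item[(i)] $|\ln u(x,x')|+|\ln v(x',y)|$ is at most $\varepsilon$ on $\Gamma$ and at most $q$ everywhere;
\item[(ii)] $v(x',y)\ge e^{-\varepsilon-\phi(0,x',y)}$ for $x'\in B_R$ and all $y$;
\item[(iii)] $\E_x\big[e^{-\phi_1-\dots-\phi_m}g(Y_{1:m})\big]\le e^{\varepsilon m}\,\E'_xg(Y_{1:m})$ for all $x$, $m$ and Borel $g\ge0$.
\end{enumerate}
Then, with $\bar\phi=\E_\Pi\phi_1+\sup_j\E_{\mu_0}\phi_j$,
\[
\Delta\le C\big(\varepsilon+\bar\phi+\hat qRe^{-cR}\big).
\]
\end{Lemma}

The other two lemmata concern \eqref{sys}--\eqref{drift}. Lemma \ref{L3} will show that large observations do not cluster too much.

\begin{Lemma}\label{L3}
There is $\varkappa<1$ such that $\|Qf\|_{L^2(\Pi)}\le\varkappa\|f\|_{L^2(\Pi)}$ whenever $\int f\,d\Pi=0$.
\end{Lemma}

We now construct the wrong observation function. Let $R\ge1$ be an integer, and put
\[
M=1\vee\sup_{|x|\le R+1}|h(x)|,\qquad A=\lceil A_0\ln(2M)\rceil,\qquad g_i=M+1+Ai^{1/\beta}\quad(i\ge0),
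\]
where $A_0\ge3$ is a constant. Call $\lfloor|x|\rfloor$ the \emph{level} of $x$. Let $\Lambda(x)=\frac2\pi\arcsin(\sin2\pi x)$ be the triangular wave, and set
\begin{equation}\label{wrongh}
\tilde h(x)=\begin{cases}
h(x),&|x|\le R,\\
(R+1-|x|)\,h(x),&R<|x|<R+1,\\
\tan\big(\Lambda(x)\arctan g_i\big),&\lfloor|x|\rfloor=i\ge R+1.
\end{cases}
\end{equation}
Then $|\tilde h|\le g_i$ on level $i$, and $\tilde h$ is continuous if $h$ is.

\begin{Lemma}\label{L4}
Let $\tilde b=b$, and let $\tilde h$ be given by \eqref{wrongh} with $A_0$ large enough, depending only on $\bar b$ and $\beta$. Let $T$ be an integer with $R^2\le T\le n$. For every sequence of observations such that $|y_{n-t}|\ge g_T$ for some $0\le t\le T/A$,
\[
\mu_n'(|x|\le T/8)\le e^{-T}.
\]
\end{Lemma}

\section{Proofs of auxiliary Lemmata}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $e^{-\kappa}=(1+\rho)/2$, $a=80K/\kappa$, $U=W+a$ and $B=\{W\le2(K+a)/(1-\rho)\}$. By (A4), $QU\le(1+K/a)U$ everywhere and $QU\le e^{-\kappa}U$ outside $B$. The same holds for $P$. If $S_m$ counts the times $j<m$ with $X_j\notin B$, then $U(X_m)\exp(\kappa S_m-\kappa m/80)$ is a supermartingale. Since $U\ge a\ge1$, we get $\E e^{\kappa S_m}\le2e^{\kappa m/80}\E W(X_0)$. Markov's inequality gives the second bound with $\gamma=\kappa/80$. The first follows by iterating (A4).
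\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
\textbf{1.} \emph{Regeneration.} Take $B,\gamma$ from Lemma \ref{L1}, choose $R_0$ with $B\subset B_{R_0}$, and let $\varepsilon_0\le\min(\ln2,\gamma/4)$. By (A4), $Q(0,B)\ge1/2$ and $\Pi(B)\ge1/2$. Put $\nu=Q(0,\cdot\cap B)/Q(0,B)$. By (A2) and (i) there is a constant $s\in(0,1)$ such that
\begin{equation}\label{minor}
2s\nu\le Q(x,\cdot\cap B)\le s^{-1}\nu,\qquad 2s\nu\le P(x,\cdot\cap B)\le s^{-1}\nu\qquad(x\in B).
\end{equation}
In each model we attach marks $\eta_j\in\{0,1\}$ to the signal. With probability $s1_B(X_{j-1})$ we put $\eta_j=1$ and draw $X_j$ from $\nu$. Otherwise $\eta_j=0$, and $X_j$ is drawn from the rest of the kernel. Set $\eta_0=1$ and $Z_j=(X_j,\eta_j)$. A time $k$ with $\eta_k=1$ is a \emph{regeneration}. Given $\eta_k=1$, the process $(Z,Y)$ from time $k$ on is independent of its past.

Fix $n$ and write $Y=Y_{1:n}$, $m_k=n-k+1$ and $\Phi_k=\sum_{j=k\vee1}^n\phi_j$; the symbol $Y_{0:n}$ means $Y$. Use (ii) at time $k$, if $k\ge1$, and (iii) after time $k$. This gives
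\begin{equation}\label{comp}
\E\big[e^{-\Phi_k}g(Y_{k:n})\mid\eta_k=1\big]\le e^{\varepsilon m_k}\,\E'\big[g(Y_{k:n})\mid\eta_k=1\big],\qquad 0\le k\le n.
\end{equation}
Enlarge the true probability space by a path $Z'=(X',\eta')$ which, given $(Z,Y)$, has the law $\PP'(\cdot\mid Y)$. Given $Y$, the variables $X_n$ and $X_n'$ have the laws $\mu_n$ and $\mu_n'$.

Given the positions and the observations, all marks are independent. By \eqref{minor}, a step from $B$ to $B$ has mark $1$ with conditional probability at least $s^2$. Suppose that, in an interval of $t$ consecutive times, each of the two paths is outside $B$ at most $t/8$ times. Then at least $t/2-1$ steps within the interval go from $B$ to $B$ in both paths. The conditional probability that there is no common regeneration in the interval after its first point is therefore at most
\begin{equation}\label{coin}
(1-s^4)^{t/2-1}.
\end{equation}

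\textbf{2.} \emph{A good event.} Let $\lambda=\gamma/4$, and let $G$ be the event that $\Phi_k\le\lambda m_k$ at every regeneration $k\in[0,n]$ of $Z$. We claim that
\begin{equation}\label{good}
\PP(G^c)\le C\bar\phi.
\end{equation}
For $k=0$ use Markov's inequality. For the other times, condition on the first regeneration after $0$ being $k$. Then $(\phi_k,\dots,\phi_n)$ has the same law as under $\PP_\Pi(\cdot\mid\eta_k=1)$, and $\PP_\Pi(\eta_k=1)\ge s/2$. The maximal ergodic inequality for the reversed stationary sequence gives
\[
\PP_\Pi\Big(\max_{1\le j\le n}\Phi_j/m_j>\lambda\Big)\le\E_\Pi\phi_1/\lambda.
\]
This proves \eqref{good}.

Let $S$ be a set of paths on $[k,n]$, and let $g(Y_{k:n})=\PP'(Z_{k:n}\in S\mid\eta_k=1,Y_{k:n})$. By regeneration, $\PP(\eta_k'=1,\,Z'_{k:n}\in S\mid Z,Y)\le g(Y_{k:n})$. On $G\cap\{\eta_k=1\}$ we have $1\le e^{\lambda m_k-\Phi_k}$. Hence \eqref{comp} yields
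\begin{equation}\label{transfer}
\PP(G,\ \eta_k=\eta_k'=1,\ Z'_{k:n}\in S)\le e^{\gamma m_k/2}\,\PP'(Z_{k:n}\in S\mid\eta_k=1).
\end{equation}

\textbf{3.} \emph{Common regenerations.} Let $D_k$ be the event that $k$ is a common regeneration of $Z,Z'$ and at least one of the following holds:
\begin{itemize}
\item $X$ or $X'$ is outside $B$ at least $m_k/40$ times in $[k,n]$;
\item there is no common regeneration in $(k,\,k+\lceil m_k/2\rceil-1]$.
\end{itemize}
Apply Lemma \ref{L1} to $X$, Lemma \ref{L1} and \eqref{transfer} to $X'$, and \eqref{coin} to the remaining case. For some constant $\alpha>0$ we obtain
\begin{equation}\label{Dk}
\PP(G\cap D_k)\le Ce^{-\alpha m_k}.
\end{equation}
Let $T$ be the last common regeneration in $[0,n]$, and let $L=n-T+1$. Since $\{T=k\}\subset D_k$,
\begin{equation}\label{Ltail}
\PP(G,\ L=l)\le Ce^{-\alpha l}.
\end{equation}

\textbf{4.} \emph{Exits of the wrong path.} Call a time $j$ \emph{bad} for $Z$ if $X_j\notin B_R$, or if $j\ge1$ and $Y_j\notin F$. Use the same word for other paths. By Lemma \ref{L1} and \eqref{tail},
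\begin{equation}\label{bad}
\PP(j\text{ is bad for }Z)\le Ce^{-cR}.
\end{equation}
Fix $m\ge1$, and put $a=(n-2m)^+$ and $\Phi=\Phi_{a+1}$. We show that, after decreasing $\alpha$ if necessary,
\begin{equation}\label{badwrong}
\E\big[e^{-\Phi};\ G,\ j\text{ is bad for }Z'\big]\le C\big(e^{2\varepsilon m-cR}+e^{-\alpha m}\big),\qquad j>n-m.
\end{equation}
Let $\tilde\PP$ be the model which uses $Q,\Psi$ up to time $a$ and $P,\Xi$ afterwards. Let $\tilde Z$ have the law $\tilde\PP(\cdot\mid Y)$ given $(Z,Z',Y)$. By (iii) and the Markov property at time $a$,
\begin{equation}\label{hybrid}
\E\big[e^{-\Phi}f(\tilde Z,Y)\big]\le e^{2\varepsilon m}\,\tilde\E f(Z,Y),\qquad f\ge0.
\end{equation}
The bound \eqref{bad} holds for $\tilde\PP$ as well. If $a=0$, then $\tilde\PP=\PP'$, and \eqref{badwrong} follows at once.

Let $a>0$, and let $H$ be the event that $Z'$ and $\tilde Z$ have a common regeneration in $(a,a+m-1]$. Given $(Z,Y)$ and the first such time, the two continuations have the same law. So the part of the expectation in \eqref{badwrong} which comes from $H$ does not change when $Z'$ is replaced by $\tilde Z$. By \eqref{hybrid} it is at most $Ce^{2\varepsilon m-cR}$.

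It remains to bound $\E[e^{-\Phi};G\cap H^c]$. By \eqref{Dk}, the events $D_k$ with $k\le a$ contribute at most $Ce^{-\alpha m}$. Suppose that none of them occurs, and let $k$ be the last common regeneration of $Z,Z'$ in $[0,a]$. As $D_k$ fails, there is a later one, $k'$, with $m_k/2<m_{k'}\le2m$. It follows, again because $D_k$ fails, that $X'$ is outside $B$ fewer than $m/10$ times in $[a,n]$. By \eqref{hybrid} and Lemma \ref{L1}, the event that $\tilde X$ is outside $B$ at least $m/40$ times in $[a,a+m-1]$ contributes at most $Ce^{-\gamma m/2}$. In the remaining case \eqref{coin} applies to $Z'$ and $\tilde Z$. This proves \eqref{badwrong}.

\textbf{5.} \emph{Exchange of paths.} Let $\mathbb M$ be the law of $(Z,Z')$ given $Y$. Let $\mathbb M^*$ be its image under the exchange of $Z_{T:n}$ and $Z'_{T:n}$, which is an involution preserving $T$. The $X_n$-marginals of these measures are $\mu_n$ and $\mu_n'$. Thus
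\[
\|\mu_n-\mu_n'\|_{TV}\le2\int\Big(1-\frac{d\mathbb M^*}{d\mathbb M}\Big)^+d\mathbb M.
\]
The weight of a path factorises at a regeneration. Hence $d\mathbb M^*/d\mathbb M=e^{\Theta(Z)-\Theta(Z')}$, where $\Theta$ is the logarithm of the ratio of the wrong and the true weight of the part of the path on $[T,n]$. The initial law of this part, $\nu$ or $\mu_0$, is the same in both models.

A step with mark $1$ contributes $\ln v$ to $\Theta$. A step with mark $0$ contributes $\ln\frac{u-\kappa}{1-\kappa}+\ln v$, where $\kappa$ is the density of $s1_B(x)\nu$ with respect to $Q(x,\cdot)$. By \eqref{minor}, $\kappa\le\frac12(1\wedge u)$, and so $|\ln\frac{u-\kappa}{1-\kappa}|\le2|\ln u|$. Let $N,N'$ count the bad times of $Z,Z'$ in $[T,n]$. Each bad time affects at most two steps, so (i) gives $|\Theta(Z)|\le2\varepsilon L+4qN$, with $\infty\cdot0=0$, and similarly for $Z'$. Since $N+N'$ is an integer,
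\begin{align}
\tfrac12\E\|\mu_n-\mu_n'\|_{TV}
&\le\E\big[1\wedge\big(4\varepsilon L+4\hat q(N+N')\big)\big]\notag\\
&\le\PP(G^c)+\E(1-e^{-\Phi})+4\varepsilon\E[L;G]+4\hat q\,\E\big[e^{-\Phi}(N+N');G\big].\label{four}
\end{align}
Choose $m=\lceil cR/\alpha\rceil$, and decrease $\varepsilon_0$ so that $2\varepsilon_0m\le cR/2$ for all $R\ge1$. The first term in \eqref{four} is at most $C\bar\phi$. The second is at most $\sum_{j>a}\E(1\wedge\phi_j)\le C\hat qme^{-cR}$, by \eqref{bad}. The third is at most $C\varepsilon$, by \eqref{Ltail}. In the fourth, use $N+N'\le2L$ and \eqref{Ltail} when $L>m$, and use \eqref{bad} and \eqref{badwrong} when $L\le m$. This bounds it by
\[
C\hat qme^{2\varepsilon m-cR}\le C\hat qme^{-cR}+C\varepsilon m^2e^{-cR/2}\le C(\hat qRe^{-cR}+\varepsilon),
\]
where we used $e^x\le1+xe^x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
We use a weighted Hardy inequality, as is usual on the line (cf.\ \cite{Mu}). Let $p_i=\Pi([i,i+1))$, $i\in\mathbb Z$. The transition density from $[i+l,i+l+1)$ to $[i,i+1)$ lies between $C^{-1}e^{-l^2}$ and $Ce^{-l^2/4}$. By invariance, the lower bound gives $p_i>0$ and $p_{i\pm1}\le Cp_i$, hence $p_{i+l}\le C^{|l|}p_i$. The two bounds then show that the density of $\Pi$ on $[i,i+1)$ lies between $p_i/C$ and $Cp_i$.

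For an integer $i\ge r_1$ and $\zeta(x)=(x-i)^+$, condition \eqref{drift} and the Gaussian tail bound give
\[
Q\zeta(x)-\zeta(x)\le-r1_{\{x\ge i\}}+Ce^{-(x-i)^2/4}.
\]
Integrating with respect to $\Pi$, we get $\sum_{j\ge i}p_j\le Cp_i$. With a larger $C$ this holds for all $i\ge0$. So these tail sums decrease by a fixed factor at each step, and
\begin{equation}\label{geom}
p_j\le C\sigma^{2|j-i|}p_i\qquad(0\le i\le j)
\end{equation}
with some $\sigma<1$. The same argument gives \eqref{geom} for $j\le i\le0$.

Let $f\in L^2(\Pi)$ have mean zero. Put $\bar f_i=\int_i^{i+1}f\,dx$ and $e_i=\iint_{[i-1,i+2]^2}(f(x)-f(x'))^2dx\,dx'$. Then
\[
\|f\|^2-\|Qf\|^2=\frac12\int\Pi(dz)\iint(f(x)-f(x'))^2Q(z,dx)Q(z,dx')\ge C^{-1}\sum_ip_ie_i,
\]
while
\[
\|f\|^2\le\int(f-\bar f_0)^2d\Pi\le C\sum_ip_ie_i+C\sum_jp_j(\bar f_j-\bar f_0)^2.
\]
We have $|\bar f_i-\bar f_{i\pm1}|\le\sqrt{e_i}$. For $j>0$, \eqref{geom} therefore gives $\sqrt{p_j}\,|\bar f_j-\bar f_0|\le C\sum_{i=1}^j\sigma^{j-i}\sqrt{p_ie_i}$, and similarly for $j<0$. By Young's convolution inequality, $\sum_jp_j(\bar f_j-\bar f_0)^2\le C\sum_ip_ie_i$. Thus $\|f\|^2\le C(\|f\|^2-\|Qf\|^2)$.
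\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
The constants in this proof depend only on $\bar b$ and $\beta$.

\textbf{1.} \emph{Likelihood of a level.} For real $i\ge0$ put
\[
f_i(y)=\int_{-g_i}^{g_i}\frac{\psi(y-z)}{1+z^2}\,dz.
\]
This increases with $i$. Each level consists of two unit intervals; let $I$ be one of those of level $i$. If $i\ge R+1$, then $\tilde h$ maps Lebesgue measure on $I$ to the Cauchy law conditioned on $[-g_i,g_i]$. Hence
\begin{equation}\label{far}
\tfrac14f_i(y)\le\int_I\psi(y-\tilde h(x))\,dx\le f_i(y),\qquad i\ge R+1.
\end{equation}
If $i\le R$, then $|\tilde h(x)|\le M$ on $I$. For $z$ in the unit interval which starts at $\tilde h(x)$ and points towards $y$, we have $|y-z|\le1\vee|y-\tilde h(x)|$, so $\psi(y-\tilde h(x))\le e\,\psi(y-z)$. This interval lies in $[-M-1,M+1]$. Integrating over it, and using \eqref{far} for the other levels, we get
\begin{equation}\label{any}
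\int_I\psi(y-\tilde h(x))\,dx\le14M^2f_i(y),\qquad i\ge0.
\end{equation}

Next let $|y|\ge g_T$, $g=g_{T/4}$ and $g'=g_{T/2}$. Then $f_{T/4}(y)\le\pi e^{-(|y|-g)^\beta}$ and $f_{T/2}(y)\ge e^{-(|y|-g'+1)^\beta}/(1+g'^2)$. Put $\kappa=(2^{-1/\beta}-4^{-1/\beta})/2$. If $\kappa A\ge1$, then $g'-g-1\ge\kappa AT^{1/\beta}$. The function $x^\beta$ is superadditive, and $g'\le3MAT$. Therefore
\begin{equation}\label{gain}
\frac{f_{T/4}(y)}{f_{T/2}(y)}\le\pi(1+g'^2)e^{-\kappa AT}\le CM^2e^{-\kappa AT/2}.
\end{equation}

\textbf{2.} \emph{Paths ending near the origin.} Let $k^*=n-t$ be the time of the large observation. Consider a path with levels $i_j$ and with $i_n\le T/8$. Let $k$ maximise $i_j-j$ over $j\in[n-T,n]$. Then
\begin{equation}\label{env}
i_k\ge T-(n-k),\qquad i_j\le a_j:=i_k+R+j-k\quad(k<j\le n).
\end{equation}
In particular $k<n$. We claim also that
\begin{equation}\label{alt}
\sum_{j=k+1}^n(i_j-i_{j-1})^2\ge\frac{AT}{64},\qquad\text{or else}\qquad k<k^*\ \text{ and }\ i_{k^*}<T/4.
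\end{equation}
Indeed, suppose that $i_j\ge T/4$ for some $j\ge k\vee k^*$. Then the level drops by at least $T/8$ in at most $T/A$ steps, and the Cauchy--Schwarz inequality gives the first alternative. If there is no such $j$, the second holds, because $k\ge k^*$ would give $i_k\ge T-t\ge T/2$. In the second case, \eqref{env} gives $a_{k^*}\ge T-t\ge T/2$.

\textbf{3.} \emph{Comparison with an outgoing path.} Fix $k\in[n-T,n-1]$, and condition the wrong posterior on $x_k$. The rest of the path has density proportional to
\[
\prod_{j=k+1}^n e^{-(x_j-x_{j-1}-b(x_{j-1}))^2/2}\,\psi(y_j-\tilde h(x_j)).
\]
To bound its total mass from below, keep only the paths for which $x_j$ has level $a_j\ge R+1$ and lies on the same side of the origin as $x_k$. Their first step has length at most $R+2$, and the others at most $2$. By \eqref{far} and $R^2\le T$, the total mass is at least $C^{-T}\prod_{j>k}f_{a_j}(y_j)$.

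By \eqref{any}, the mass of the paths with given levels $i_{k+1},\dots,i_n$ is at most
\[
(CM^2)^T\prod_{j>k}e^{-(i_j-i_{j-1})^2/4}f_{i_j}(y_j).
\]
Under \eqref{env} we have $f_{i_j}\le f_{a_j}$. In the first case of \eqref{alt}, half of the Gaussian exponent gives a factor $e^{-AT/512}$. In the second, \eqref{gain} gives a factor $CM^2e^{-\kappa AT/2}$ at $j=k^*$. The sum of $\prod_je^{-(i_j-i_{j-1})^2/8}$ over all sequences of levels is at most $C^T$. These estimates are uniform in $x_k$. Dividing by the total mass and summing over $k$, we obtain
\[
\mu_n'(|x|\le T/8)\le T(CM^2)^{T+1}\big(e^{-AT/512}+e^{-\kappa AT/2}\big).
\]
Since $A\ge A_0\ln(2M)$, this is at most $e^{-T}$ for large $A_0$.
\end{proof}

\section{Proof of Theorem \ref{T1}}

\noindent\textbf{1.} \emph{The upper bound.} The variables of $u$ and $v$ in (A1) are separate, so the oscillation is the sum of those of $\ln u$ and $\ln v$. Both $u$ and $v$ have mean one under the corresponding true law. Hence $|\ln u|+|\ln v|\le q$ everywhere.

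The ratio $P(0,B_R)/Q(0,B_R)$ lies between the infimum and the supremum of $u$ on $B_R\times B_R$. Passing to complements and using (A4), we have
\[
|P(0,B_R)-Q(0,B_R)|\le(1-e^{-q})\big(P(0,B_R^c)\vee Q(0,B_R^c)\big)\le C\hat qe^{-cR}.
\]
So for large $R$ the logarithm of this ratio is at most $C\hat qe^{-cR}$ in modulus. By \eqref{tail}, the same argument applies to $v$ on $B_R\times F$. Thus condition (i) of Lemma \ref{L2} holds with $\varepsilon=q_R+C\hat qe^{-cR}$.

Take $\phi=q1_{\Gamma^c}$. Then (ii) follows from (i). So does (iii), since the likelihood ratio of each step satisfies $uv\ge e^{-\varepsilon-\phi}$. By Lemma \ref{L1} and \eqref{tail}, $\bar\phi\le Cqe^{-cR}$. Lemma \ref{L2} and $\Delta\le2$ now prove (a) when $q_R\le\varepsilon_0/2$ and $R\ge R_1$, for a suitable constant $R_1$. For $q_R>\varepsilon_0/2$ the bound is trivial. If $R<R_1$, apply the result with $R_1,\bbR^\ell,q$ in place of $R,F,q_R$. This gives $\Delta\le C\hat q\le Ce^{cR_1}\omega$.

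\medskip\noindent\textbf{2.} \emph{The signal for the lower bounds.} Choose $a>0$ with $w:=e^{ca}\ge8\vee\rho^{-1}$. Let $I=\lfloor R/a\rfloor+1$, so that $aI>R$ and $w^{-I}\ge e^{-cR}/w$. Let $J\ge I$ be an integer. The signal lives on the points $ai$, $|i|\le J$, which we label by $i$. It starts at $0$. Define a law $\chi$ by
\[
\chi(\pm I)=w^{-I},\qquad\chi(i)=w^{-2|i|}\quad(1\le|i|\le J,\ |i|\ne I),
\]
with the remaining mass at $0$. Then $\sum|i|\chi(i)\le1/2$ and $\sum w^{|i|}\chi(i)\le4$.

From the state $i$ the chain \emph{restarts} with probability $4^{-|i|}$, that is, it draws the next state from $\chi$. Otherwise it moves one step towards $0$. A general point $x\in\bbR$ uses the transition and observation laws of the nearest state between $0$ and $x$. Assumption (A4) holds with $K=4$. Since $Q(i,j)\ge\frac124^{-|i|}w^{-2|j|}$, assumption (A2) holds with constants independent of $I$ and $J$.

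Write $i_n$ for the label of $X_n$. A descent reaches $0$ without a restart with probability at least $1-\sum_{i\ge1}4^{-i}=2/3$. Decomposing according to the last restart, we also get
\begin{equation}\label{marg}
\PP(|i_n|\ge t)\le\sum_{|j|\ge t}|j|\chi(j),\qquad t\ge1.
\end{equation}
In particular $\PP(i_n=0)\ge1/2$, so each step is a restart with probability at least $1/2$.

\medskip\noindent\textbf{3.} \emph{The terms $q_R$ and $\hat qRe^{-cR}$.} Let $J=I$ and $\Psi=\Xi=\frac12e^{-|y|}$. Then (A5) holds, and the filters are the marginal laws. For $j\in\{1,I\}$ and $0\le\tau\le1/3$, let $P$ use $(1\pm\tau)\chi(j)$ in place of $\chi(\pm j)$. This preserves (A4), the uniformity in (A2), and \eqref{marg}. The oscillation of $\ln u$ is at most $\ln\frac{1+\tau}{1-\tau}\le3\tau$. If $j=I$, then $u=1$ on $B_R\times B_R$.

By symmetry $\E\sign i_n=0$. In $\E'\sign i_n$ all contributions cancel, except those of a last restart to $\pm j$ at one of the last $j$ times. Taking $n\ge j$, we obtain
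\[
\Delta\ge\E'\sign i_n\ge j\cdot\tfrac12\cdot2\tau\chi(j)\cdot\tfrac23.
\]
The choice $j=1$, $\tau=(q_R\wedge1)/3$ gives $\Delta\ge(q_R\wedge1)/C$. The choice $j=I$, $\tau=\hat q/3$ gives $\Delta\ge\hat qRe^{-cR}/C$. Let $A_1\ge1$ be a large constant, fixed below. If $q\le A_1R$, then $q\le A_1\hat qR$, and the better of these two examples proves (b).

\medskip\noindent\textbf{4.} \emph{The term $qe^{-cR}$.} Let $q>A_1R$, and let $J$ be the largest even integer with $(4w^2)^J\le e^{q/2}$. If $A_1$ is large enough in terms of $c$ and $\rho$, then $J\ge q/C$, $J\ge2I+4$ and $e^{1-q/2}\le1/4$.

Take $P=Q$. The observation density is $pe^{-y}$ for $y\ge0$ and $(1-p)e^y$ for $y<0$, where $p$ depends on the state. Call the event $Y_k\ge0$ an \emph{alarm}. In the true model $p=1/2$ at the states $I$ and $J$. In the wrong model $p=1/2$ only at $J$. In all other cases $p=p_0:=e^{1-q}/2$. Then $e^{1-q}\le v\le2$, and $v(z,y)=1$ for $z\in B_R$. So (A1) and (A1$'$) hold.

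Every state leads to $J$ with probability at least $(4w^2)^{-J}\ge e^{-q/2}$. After an alarm at time $k$, Bayes' formula therefore gives
\[
\mu_k'(J)\ge1-2p_0e^{q/2}\ge3/4.
\]
Suppose that $k$ is the last alarm up to time $n$, and that $n-k<J/2$. The descent $J,J-1,\dots$ has prior probability at least $2/3$ given $i_k=J$. It also has the largest possible likelihood for the observations after $k$. Hence $\mu_n'(i>J/2)\ge1/2$.

Consider the event that step $k$ is a restart to $I$ and produces an alarm. Its conditional probability given the past is at most $p_1:=w^{-I}/2$, and its probability is at least $p_1/2$. Let $n\ge J$, and decompose according to the last such event. The probability of an alarm at one of the last $J/2$ times is then at least
\[
\sum_{0\le t<J/2}\frac{p_1}2(1-p_1)^t\ge\frac12\big(1-e^{-Jw^{-I}/4}\big)\ge\frac1{10}\big(1\wedge Jw^{-I}\big).
\]
On the other hand, \eqref{marg} gives $\E\mu_n(i>J/2)=\PP(i_n>J/2)\le w^{-J/2}\le w^{-I}/64$. Thus
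\[
\Delta\ge\Big(\frac1{20}-\frac1{64}\Big)\big(1\wedge Jw^{-I}\big)\ge\frac{1\wedge qe^{-cR}}{C}.
\]
The best of the three examples gives $\Delta\ge c_0\omega$. \qed

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}

\noindent\textbf{1.} \emph{The lower bound.} By increasing $R$ we may assume that it is a positive integer. Take $\tilde b=b$ and $\tilde h$ from Lemma \ref{L4}. Fix an integer $t_0\ge R^2$. For $n\ge At_0$ and $0\le t\le n/A$ put
\[
E_t=\big\{|Y_{n-t}|\ge g_{A(t\vee t_0)}\big\},\qquad S_n=\sum_{0\le t\le n/A}\PP(E_t).
\]
These events are independent given the signal, and their conditional probabilities are functions of $X_{n-t}$ with values in $[0,1]$. By Lemma \ref{L3},
\[
|\operatorname{Cov}(1_{E_t},1_{E_{t'}})|\le\varkappa^{|t-t'|}\sqrt{\PP(E_t)\PP(E_{t'})}.
\]
So the variance of $\sum_t1_{E_t}$ is at most $C_1S_n$, with $C_1=(1+\varkappa)/(1-\varkappa)$. By the Cauchy--Schwarz inequality, $\PP(\bigcup_tE_t)\ge S_n/(S_n+C_1)$.

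On $E_t$, Lemma \ref{L4} with $T=A(t\vee t_0)$ gives $\mu_n'(|x|>t_0/8)\ge1-e^{-t_0}$. Since $\E\mu_n=\Pi$, we conclude that
\begin{equation}\label{lower}
\tfrac12\E\|\mu_n'-\mu_n\|_{TV}\ge(1-e^{-t_0})\frac{S_n}{S_n+C_1}-\Pi(|x|>t_0/8).
\end{equation}
If $\int|h|^\beta d\Pi=\infty$, then $\E|Y_1|^\beta=\infty$. As $g_{At}^\beta=O(t)$, stationarity gives $S_n\to\infty$. The function $\tilde h$ does not depend on $t_0$, so we may let $n\to\infty$ and then $t_0\to\infty$ in \eqref{lower}. This proves (a).

\medskip\noindent\textbf{2.} \emph{The upper bound.} It suffices to consider large $R$. We apply Lemma \ref{L2} with $F=\bbR$, $q=\infty$ and
\[
\varepsilon=\int_{|x|>R}e^{-x^2}dx,\qquad
\phi(x,x',y)=C_2\big[x^21_{\{|x|>R\}}+(x'^2+|y|^\beta)1_{\{|x'|>R\}}\big].
\]
The constants in (A2) and (A4) are uniform over the wrong models. Conditions (i) and (ii) hold because the coefficients agree on $[-R,R]$.

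To check (iii), let $k(x,x',y)$ and $k'(x,x',y)$ be the densities of $(X_1,Y_1)$ given $X_0=x$ in the two models. For a path $x_0,\dots,x_m$ let $S=\{j\ge1:|x_j|>R\}$. Put $z_j=x_j$ for $j\notin S$, and take any $z_j\in[0,1]$ for $j\in S$. If $C_2$ is large enough, then
\begin{equation}\label{surgery}
e^{-\phi(x_{j-1},x_j,y_j)}k(x_{j-1},x_j,y_j)\le k'(z_{j-1},z_j,y_j)\exp\big(-x_j^21_{\{j\in S\}}\big).
\end{equation}
Indeed, this is an equality if $|x_{j-1}|\vee|x_j|\le R$. Otherwise the ratio of the true transition density to the wrong one at the new points is at most $\exp(C(x_{j-1}^2\vee x_j^2))$. The observation densities agree if $j\notin S$. If $j\in S$, their ratio is at most $\exp(C(1+|y_j|^\beta))$, since $\tilde h=h$ is bounded on $[0,1]$. None of these constants depends on $R$ or on the wrong model.

Multiply \eqref{surgery} over $j$, average over $z_j\in[0,1]$ for $j\in S$, and integrate over the paths with a given set $S$. The result is at most $\varepsilon^{|S|}$ times the density of $Y_{1:m}$ under $\PP'_{x_0}$. Since $\sum_S\varepsilon^{|S|}=(1+\varepsilon)^m\le e^{\varepsilon m}$, condition (iii) follows.

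By stationarity, $\bar\phi\le C\int_{|x|>R}(x^2+|h|^\beta)\,d\Pi$. Use Lemma \ref{L2} with an exponent $c'\in(c,2r)$ in (A4). The quantities $\varepsilon$, $Re^{-c'R}$ and $\int_{|x|>R}x^2d\Pi$ are all $O(e^{-cR})$. This proves (b), and Theorem \ref{T2}.

\medskip\noindent\textbf{3.} \emph{The exponential observation function.} Let $b(x)=-r\sign x$. By (A4), $\int e^{c|x|}d\Pi<\infty$ for all $c<2r$. On the other hand, the function $f(x)=e^{2rx}$ satisfies $Qf=f$ for $x>0$ and $Qf>f$ for $x\le0$. Invariance then forces $\int f\,d\Pi=\infty$. So Theorem \ref{T2}(a) applies when $\beta\theta\ge2r$. When $\beta\theta<2r$, Theorem \ref{T2}(b) gives $\mathcal E(R)\le Ce^{-(c-\beta\theta)R}$ for every $c\in(\beta\theta,2r)$.

While it stays positive, $X$ is a random walk with $N(-r,1)$ steps. Over $m$ steps, this walk has density $e^{-2r(X_m-X_0)}$ with respect to the walk with $N(r,1)$ steps. If the latter starts above a large constant $x_*$, then with probability at least $1/4$ it stays positive and $X_m-X_0\in[rm,rm+\sqrt m]$. Therefore
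\[
\Pi([rm,\infty))\ge\tfrac14\Pi([x_*,\infty))\,e^{-2r(rm+\sqrt m)}.
\]
So both $\Pi(x>R)$ and $\Pi(|x|>R)$ equal $e^{-2rR+o(R)}$.

Finally, let $\beta\theta<2r$, and let $R$ be a large integer. In step 1 we have $M=e^{\theta(R+1)}$ and $A=O(R)$. Take $t_0=\lceil M^\beta\rceil$ and $n=At_0$. Then $g_{At_0}\le CR^2M$. Since $V_1$ is symmetric,
\[
S_n\ge\tfrac12t_0\,\Pi(x>R+C\ln R)=e^{-(2r-\beta\theta)R+o(R)}.
\]
The last term of \eqref{lower} is at most $Ce^{-rt_0/8}$, which is negligible in comparison. So \eqref{lower} gives the matching lower bound for integer $R$. As $\mathcal E$ is non-increasing, it holds for all $R$. \qed

\end{document}
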